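# A SIMPLER PROOF OF WHAT A SHARED SCORE CERTIFIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two preference-optimisation objectives can score responses in the same way and train towards different policies. The main theorem of *Graded Equivalence Certificates for Preference Optimisation* says what a shared score guarantees. Rankings always agree. For a flexible enough model, optima agree exactly when the target margins match. Gradients and stationary points can differ. The original proof draws on three kinds of loss, a separate proposition, three numerical examples and a grid search. We prove the whole theorem from two identities. The first is the standard excess-risk identity, which makes the two sets of optima level sets of one map. The second completes a square and supplies every counterexample. In particular, one labelled pair separates both the gradients and the stationary points, in integer arithmetic. The saving lies in these negative claims. The positive claims keep the idea of the original argument.

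## 1 INTRODUCTION

DPO (Rafailov et al., 2023) and IPO (Azar et al., 2024) use one score, up to a constant factor, and penalise the gap between two scores differently. Anonymous (2026), called *the source* below, asks how much such objectives have in common. Its Theorem 1 answers at the level of rankings, optima and gradients. We give a self-contained proof of that theorem, organised around three questions.

**Question 1.** *What decides whether the optima agree?*

One equation per labelled pair. Each objective is minimised exactly where the shared margin takes prescribed values. If the two prescriptions are equal, so are the sets of optima. Otherwise the sets are disjoint (Section 3).

**Question 2.** *Do opposite gradients need several pairs competing for one parameter?*

No. The source builds two examples of that kind and evaluates them numerically. On a single pair, a margin between two targets is already too large for one objective and too small for the other (Section 3).

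**Question 3.** *How much of the original proof does this remove?*

The grid search, the auxiliary proposition on gradients, and all work with the logistic and exponential losses. No hypothesis is strengthened and no conclusion is weakened (Section 4).

## 2 What the theorem is about

**Scores and links.** A model with parameter $\theta$ assigns a *score* $s_\theta(x,y)$ to response $y$ under prompt $x$. A pair has *margin* $\Delta=s_\theta(x,y)-s_\theta(x,y')$ and *label* $p=p_{yy'}$, the probability that $y$ wins. A *link* $\ell$ and a weight $\omega$ define the pair risk and the *margin objective* on data $\mathcal D$,

$$R_p(u)=p\,\ell(u)+(1-p)\,\ell(-u),\qquad \mathcal L(\theta)=\mathbb E_{\mathcal D}\big[\omega\,R_p(\Delta)\big].$$

Two objectives *share a score* when $s_1=a(x)s_2+b(x)$ with $a(x)>0$ independent of $\theta$. This is the source's Score level.

**Targets.** The *target* $\mathcal T(p)$ is the margin that minimises $R_p$. A link is *calibrated* when its target is unique, rises strictly with $p$ and vanishes at $p=\frac12$. Its targets are *jointly realisable* when, for each prompt, one assignment of numbers to responses meets all of them.

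## 3 Why one pair is enough

**Result 1.** *Objectives that share a score rank responses identically. If their links are calibrated and the model can meet the targets of each, they have the same optima exactly when $\mathcal T_1(p)=a(x)\mathcal T_2(p)$ on the data. Their gradients and stationary points can differ.* The formal version is Theorem 1 in Appendix A.

**The positive claims.** Shifts cancel in a margin, so $\Delta_1=a\Delta_2$. A loss whose terms can all be minimised at once is smallest exactly where they all are. The first objective therefore asks for $\Delta_1=\mathcal T_1(p)$ and the second for $\Delta_1=a\mathcal T_2(p)$.

**The witness.** Take one pair with margin $\theta$ and label $\frac34$. Table 1 applies two squared links to it. Both losses are parabolas, and their gradients disagree everywhere between the two vertices.

Table 1: One score, one pair, two links.

| Link | Loss | Stationary point | Gradient at $\theta=2$ |
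|---|---|---|---|
| $(\Delta-2)^2$ | $(\theta-1)^2+3$ | $1$ | $+2$ |
| $(\Delta-6)^2$ | $(\theta-3)^2+27$ | $3$ | $-2$ |

The rows are IPO at $\tau=\frac14$ and $\tau=\frac1{12}$, with two responses, a uniform reference model and $\pi_\theta(y)=\sigma(\theta)$, where $\sigma$ is the sigmoid.

**Is the witness special?** No. With convex differentiable links and margins affine in the parameters, the same conflict occurs on every finite realisable dataset where the targets fail to match (Corollary 1). It also occurs for the source's two decreasing links. On one pair with $p=\frac45$, the logistic link $-\log\sigma(\Delta)$ and the exponential link $e^{-\Delta}$ give gradients $\sigma(\theta)-\frac45$ and $\frac15(e^\theta-4e^{-\theta})$. These vanish at $\log4$ and $\log2$, and at $\theta=\log3$ they equal $-\frac1{20}$ and $+\frac13$. The proof of Theorem 1 needs neither observation.

## 4 What is and is not simpler

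Table 2 lists what a reader must check in each proof.

Table 2: The two proofs. Proposition numbers refer to the source.

| Ingredient | Source | This proof |
|---|---|---|
| Other results called on | Propositions 1 and 5(c), target-map derivations | none |
| Link families whose targets are needed | logistic, exponential, squared | squared |
| Examples for part (iii) | two, with two pairs each | one, with one pair |
| Opposite gradients | four terms evaluated to four decimals | $+2$ and $-2$ |
| Different stationary points | grid search on $[-6,6]$ with step $10^{-5}$ | $1$ and $3$ |
| Conflict on a cycle | comparison of decimals | exact inequality |

The smaller witness also shows more. The source's examples tie two margins to one parameter, so they violate the flexibility assumption of part (ii). Table 1 satisfies every assumption of the theorem. Disagreement between gradients therefore does not depend on limited model capacity.

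**Limitations.** Part (i), the pair-by-pair minimisation and the construction on forests were already a few lines long. We keep those standard arguments and claim no new idea for them. The comparison is with the source's proof, the only earlier proof of the full statement that we know.

## 5 Related work

**Equivalence of objectives.** The theorem, its terminology and the triangle example are due to Anonymous (2026). Its Proposition 5(b) already observes that different targets give different minimisers. Our witness carries that observation over to gradients. Gaikwad (2025) compares preference objectives through canonical forms and witnesses, with monotone links in place of calibrated ones. Tang et al. (2024) place the logistic, squared and exponential losses in one family.

**Surrogate losses.** Minimising a risk one input at a time is the standard method of Zhang (2004) and Bartlett et al. (2006). Menon & Williamson (2014) apply it to pairwise ranking when the best pair predictor is a difference of scores, which is the closest precedent for part (ii). Wills et al. (2026) state the logistic case for DPO and bound the excess risk when the targets are not realisable. Completing the square is the usual treatment of squared loss, and Holliday et al. (2026) use it for IPO.

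**Comparison graphs.** Recovering scores by summing along paths is classical. Jiang et al. (2011) develop it, together with the obstruction from cycles, for ranking data.

## 6 Conclusion

The shared-score theorem needs one excess-risk identity and one completed square. The mismatch of targets that separates two optima also separates the gradients between them, so one labelled pair serves for both. Every step can be checked by hand.

## References

Anonymous. Graded equivalence certificates for preference optimisation. Under review for ICLR 2027, 2026.

Mohammad Gheshlaghi Azar, Zhaohan Daniel Guo, Bilal Piot, Rémi Munos, Mark Rowland, Michal Valko, and Daniele Calandriello. A general theoretical paradigm to understand learning from human preferences. In *International Conference on Artificial Intelligence and Statistics*, 2024.

Peter L. Bartlett, Michael I. Jordan, and Jon D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156, 2006.

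Madhava Gaikwad. When are two RLHF objectives the same? *arXiv:2509.11298*, 2025.

Wesley H. Holliday, Adam Lesnikowski, and Roberto-Rafael Maura-Rivero. An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules. *arXiv:2611.39371*, 2026.

Xiaoye Jiang, Lek-Heng Lim, Yuan Yao, and Yinyu Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127:203–244, 2011.

Aditya Krishna Menon and Robert C. Williamson. Bayes-optimal scorers for bipartite ranking. In *Conference on Learning Theory*, pp. 68–106, 2014.

Giorgio Patrini, Frank Nielsen, Richard Nock, and Marcello Carioni. Loss factorization, weakly supervised learning and label noise robustness. In *International Conference on Machine Learning*, 2016.

Rafael Rafailov, Archit Sharma, Eric Mitchell, Christopher D. Manning, Stefano Ermon, and Chelsea Finn. Direct preference optimization: Your language model is secretly a reward model. In *Advances in Neural Information Processing Systems*, 2023.

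Yunhao Tang et al. Generalized preference optimization: A unified approach to offline alignment. In *International Conference on Machine Learning*, 2024.

Joel Wills, Yuanfan Li, Yiming Ying, and Ding-Xuan Zhou. Statistical learning theory for direct preference optimization. *arXiv:2610.25856*, 2026.

Tong Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32(1):56–85, 2004.

**Guide to the appendix.** A gives the statements and B proves them. C covers the complete design, a separate result to which the source's theorem points.

## A Formal statements

**Conventions.** Targets are minimisers over the extended real line. Labels lie in $(0,1)$, or in a smaller open interval symmetric about $\frac12$ on which the links are calibrated. A strictly increasing map on an open interval cannot take an infinite value, so all targets are finite. A pair has one label, with $p_{y'y}=1-p_{yy'}$. Since $R_{1-p}(u)=R_p(-u)$, reversing a pair negates its target.

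Weights are positive, and $\omega R_p(\mathcal T(p))$ is integrable. The source uses both conventions tacitly, and its theorem needs them: a zero weight leaves a pair unconstrained, and a loss that is always infinite leaves every pair unconstrained.

As in the source's proof, the risk is a sum over the *labelled pairs*, those of positive probability. For a non-discrete $\mathcal D$ the proof below is unchanged, with "every labelled pair" read as "almost every pair".

**Theorem 1** (Anonymous, 2026, Theorem 1). *Consider two margin objectives with scores $s_1=a(x)s_2+b(x)$, where $a(x)>0$. Let their links be calibrated, let their weights depend only on $x$, and let neither have extra terms.*

*(i) For every $\theta$, prompt and pair of responses, $\operatorname{sign}\Delta_1=\operatorname{sign}\Delta_2$.*

*(ii) Assume the following.*

- *Flexibility. For any functions $v_x$ on the responses, some $\theta$ has margin $v_x(y)-v_x(y')$ on every labelled pair.*
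- *Joint realisability. For each $k\in\{1,2\}$ and each prompt $x$, some $v_x$ satisfies $v_x(y)-v_x(y')=\mathcal T_k(p_{yy'})$ on every labelled pair of $x$.*

*Then every minimiser of $\mathcal L_k$ gives every labelled pair the margin $\mathcal T_k(p)$, whose sign is that of $p-\frac12$. The two objectives have the same minimisers if and only if*

$$\mathcal T_1(p)=a(x)\,\mathcal T_2(p)\quad\text{on every labelled pair.}\tag{$*$}$$

*Joint realisability is automatic when the labelled pairs of each prompt form a forest. It can fail on a cycle, and any minimiser is then a compromise that misses some target. One instance is IPO on a triangle with Bradley–Terry gaps $1,1,2$.*

*(iii) The two gradients at a common $\theta$ can have opposite signs, and the stationary points can differ.*

The next statement is a by-product and is not used in the proof of the theorem.

**Corollary 1** (Mismatched targets always conflict). *In the setting of Theorem 1(ii), let there be finitely many labelled pairs, let the margins be affine in $\theta\in\mathbb R^d$, and let both links be convex and differentiable. If $(*)$ fails, the objectives have no common stationary point. Along the open segment joining a minimiser of one to a minimiser of the other, their derivatives have opposite signs.*

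## B Proofs

**Proof of Theorem 1.** (i) The shift cancels, so $\Delta_1=a(x)\Delta_2$ with $a(x)>0$.

(ii) *Optima.* Let $M_k$ be the set of $\theta$ with $\Delta_k=\mathcal T_k(p)$ on every labelled pair. Flexibility passes between the two scores by rescaling $v_x$, so the two assumptions make each $M_k$ non-empty. For $\theta^*\in M_k$ and any $\theta$,

$$\mathcal L_k(\theta)-\mathcal L_k(\theta^*)=\mathbb E\Big[\omega_k\Big(R_{k,p}(\Delta_k)-R_{k,p}\big(\mathcal T_k(p)\big)\Big)\Big].\tag{1}$$

The integrand is zero where $\Delta_k=\mathcal T_k(p)$ and positive elsewhere. Hence $M_k$ is the set of minimisers. Calibration makes $\mathcal T_k(p)$ and $p-\frac12$ agree in sign.

By (i), $M_1$ is defined by $\Delta_1=\mathcal T_1(p)$ and $M_2$ by $\Delta_1=a(x)\mathcal T_2(p)$. These non-empty sets are equal if $(*)$ holds and disjoint if it fails.

*Forests.* Choose a root in each tree. Let $v_x(y)$ be the sum of $\mathcal T_k(p_{zz'})$ over the steps $z\to z'$ of the path from $y$ to its root. The sums at the two ends of an edge differ by that edge's target.

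*Cycles.* For IPO's link $(u-m)^2$ with $m>0$, completing the square gives

$$R_p(u)=\big(u-m(2p-1)\big)^2+4m^2p(1-p).\tag{2}$$

So this link is calibrated, with target $m(2p-1)$. At $m=1$, a Bradley–Terry gap $d$ has label $\sigma(d)$ and target $2\sigma(d)-1=\tanh(d/2)$. Put $t=\tanh\frac12$. Gaps $1,1,2$ on the pairs $(y_1,y_2),(y_2,y_3),(y_1,y_3)$ have targets $t$, $t$ and $2t/(1+t^2)$. Meeting the first two forces the third margin to be $2t$, which exceeds its target. Every $\theta$ therefore misses a target.

(iii) Take one prompt and one pair, with label $\frac34$, unit weights and the common scores $s_\theta(y)=\theta$, $s_\theta(y')=0$. By (2), the links with $m=2$ and $m=6$ give

$$\mathcal L_1(\theta)=(\theta-1)^2+3,\qquad \mathcal L_2(\theta)=(\theta-3)^2+27.$$

Their only stationary points are $1$ and $3$, and at $\theta=2$ their gradients are $+2$ and $-2$. □

**Proof of Corollary 1.** Both objectives are convex and differentiable, so their sets of stationary points are $M_1$ and $M_2$, which are disjoint. Let $\theta$ lie strictly between $\theta_1\in M_1$ and $\theta_2\in M_2$. On a pair that violates $(*)$, its margin $\Delta_1$ lies strictly between $\mathcal T_1(p)$ and $a(x)\mathcal T_2(p)$. So $\theta$ minimises neither objective, and convexity gives

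$$\langle\nabla\mathcal L_k(\theta),\,\theta_k-\theta\rangle\le\mathcal L_k(\theta_k)-\mathcal L_k(\theta)<0,\qquad k=1,2.$$

The vectors $\theta_1-\theta$ and $\theta_2-\theta$ point in opposite directions along the segment. □

## C The complete design

The source's theorem refers the reader to its Proposition 4(c) for the case in which every pair is labelled. Nothing above depends on that result. We include it so that the reference is covered too. The proof is the source's argument for the logistic link, run once for all four links. They share the needed form because their odd parts are linear (Patrini et al., 2016).

Write $\lambda(u)=-\log\sigma(u)$, and fix $m>0$ and $0<\epsilon<\frac12$. For each link in Table 3, differentiation gives

$$R_p'(u)=h(u)-c\,\big(p-\tfrac12\big),$$

with $c>0$ and $h$ odd and strictly increasing.

Table 3: Four links with one form of derivative.

| Link | $\ell(u)$ | $h(u)$ | $c$ |
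|---|---|---|---|
| logistic | $\lambda(u)$ | $\sigma(u)-\frac12$ | $1$ |
| squared | $(u-m)^2$ | $2u$ | $4m$ |
| cDPO | $(1-\epsilon)\lambda(u)+\epsilon\lambda(-u)$ | $\sigma(u)-\frac12$ | $1-2\epsilon$ |
| rDPO | $\frac{(1-\epsilon)\lambda(u)-\epsilon\lambda(-u)}{1-2\epsilon}$ | $\sigma(u)-\frac12$ | $\frac1{1-2\epsilon}$ |

**Proposition 1** (Anonymous, 2026, Proposition 4(c)). *Label all pairs of finitely many responses with equal weight and $p_{ij}\in(0,1)$, or $p_{ij}\in(\epsilon,1-\epsilon)$ for rDPO. Put $p_{ii}=\frac12$. For each link in Table 3, the optimal unconstrained scores $v_i$ have the same order as the Borda scores $B_i=\sum_jp_{ij}$. If $p_{ij}=F(r_i-r_j)$ for utilities $r_i$ and a strictly increasing $F$ with $F(-d)=1-F(d)$, this is the order of the utilities.*

**Proof.** Each $R_{p_{ij}}'$ is strictly increasing and changes sign, so each pair risk is bounded below and tends to infinity in both directions. Fixing $v_1=0$ shows that a minimiser $v$ exists. Let $H(z)=\sum_jh(z-v_j)$, a strictly increasing function. The derivative of the loss in $v_i$ vanishes, which says

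$$H(v_i)=c\sum_j\big(p_{ij}-\tfrac12\big).$$

Hence $v_i$ and $B_i$ have the same order. Finally, $B_i$ is the value at $r_i$ of the strictly increasing function $z\mapsto\sum_jF(z-r_j)$. □
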